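# Stein matrices close to the identity and doubly exponential Poincaré constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ and $0<\varepsilon\le1/2$, with $\varepsilon^2d\ge C\log d$. We construct an isotropic random vector in $\mathbb R^d$ which has a symmetric Stein matrix everywhere within $\varepsilon$ of the identity in operator norm, and whose Poincaré constant is at least $\exp(e^{c\varepsilon^2d})$. Its density is smooth and positive, and its Stein discrepancy is exponentially small in $\varepsilon^2d$. In this range of parameters the bound is optimal up to the value of $c$. We deduce a lower bound of the same form for the Harnack constant of nondivergence elliptic equations with coefficients within $\varepsilon$ of the identity.

## I. Introduction

Let $X$ be an isotropic random vector in $\mathbb R^d$, and let $W_n$ be the normalised sum of $n$ independent copies of $X$. Rates in the information theoretic central limit theorem are classically expressed through the *Poincaré constant* $C_P(X)$, see e.g. [1]. Nourdin, Peccati and Swan [2] use a *Stein matrix* $\tau$ instead. They bound the standardised Fisher information by
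$$J_{st}\Big(\frac{W_n+Z}{\sqrt2}\Big)\le\frac1{2n}E\|\tau(X)-Id\|_{HS}^2,\tag{1}$$
where $Z$ is an independent standard Gaussian vector. In [2, Remark V.3] they ask how the two hypotheses are related.

One direction is understood: Courtade, Fathi and Pananjady [3] construct a Stein matrix with $E\|\tau-Id\|_{HS}^2\le d(C_P(X)-1)$. In the other direction, $C_P(X)\le\sup\tau$ when $d=1$ and the density has connected support; see Saumard [4], who leaves open the isoperimetric consequences of a bounded Stein matrix in higher dimensions. Fathi [5] extends the inequality to the particular Stein matrix given by a regular moment map (see also [6]). It cannot extend to all Stein matrices. Indeed, the even mixture of the Gaussian laws with covariances $(1\pm\varepsilon)Id$ has $\|\tau-Id\|\le\varepsilon$ and a Poincaré constant exponential in $\varepsilon^2d$. We know of no worse example in the literature.

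In this paper we show that the loss is *doubly* exponential. Let $\mathcal P(d,\varepsilon)$ be the supremum of $C_P(X)$ over centred vectors having a Stein matrix with $\|\tau-Id\|\le\varepsilon$. For $d\ge2$, $\varepsilon\le1/2$ and $\varepsilon^2d\ge C_0\log d$, we prove
$$c\,\varepsilon^2d\le\log\log\mathcal P(d,\varepsilon)\le3\,\varepsilon^2d.\tag{2}$$
The main result is the lower bound (Theorem IV.1). For our example the right-hand side of (1) is at most $e^{-c\varepsilon^2d}/n$, whereas a bound of order $C_P(X)/n$ is void until $n$ is doubly exponential. The upper bound serves to show that the example has the right size, and is obtained by following constants through Mooney's proof [7] of the Krylov–Safonov theorem [8].

Our approach exploits the non-uniqueness of Stein matrices. We deform two Gaussian vectors at finer and finer scales, and each deformation makes their laws overlap exponentially less. Each deformation also moves a Stein matrix by an amount of order $\varepsilon$. In high dimension, however, the accumulated deviation can be erased on an exponentially rare set, at an exponentially small cost elsewhere. After the first step we deform each vector only where its deviation has just been erased. This can be repeated exponentially many times. Superposing oscillations at separated scales is an idea of Nash [9], and we restore symmetry by Belinfante's device [10].

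The paper is organised as follows. Section II contains the definitions. Section III describes one step of the construction, which is iterated in Section IV. Section V gives the upper bound and the application to Harnack's inequality.

## II. Stein matrix and Poincaré constant

Throughout, $d\ge2$. We write $B_R$ for the closed centred ball of radius $R$, and $\|\cdot\|$ for the operator norm. The letters $c,C,C_0,C_1$ denote positive absolute constants.

**Definition II.1.** A *Stein matrix* for a centred random vector $X$ is a matrix field $\tau$ such that
$$E[X\varphi(X)]=E[\tau(X)\nabla\varphi(X)]\tag{3}$$
for all $\varphi\in C_c^\infty(\mathbb R^d)$. The *Poincaré constant* $C_P(X)$ is the least constant such that $\mathrm{Var}\,\varphi(X)\le C_P(X)E|\nabla\varphi(X)|^2$ for all such $\varphi$.

We use three direct consequences of (3).

- If $X$ has density $f$ and the rows of $V$ are divergence free, then $\tau+V/f$ is another Stein matrix.
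- If $X$ and $Y$ are independent, then $E[\tau_X(X)+\tau_Y(Y)\mid X+Y]$ is a Stein matrix for $X+Y$.
- A mixture $f=pf_1+(1-p)f_2$ has the Stein matrix $(pf_1\tau_1+(1-p)f_2\tau_2)/f$.

## III. Deforming a vector and resetting its Stein matrix

In this section and the next, $0<\varepsilon\le1/2$ and $\varepsilon^2d\ge C_0\log d$. Set
$$\theta=\frac\varepsilon{10},\quad N=e^{\theta^2d/10^4},\quad q=4e^{-\theta^2d/800}=4N^{-25/2},\quad\eta=N^{-1/2},\quad K=\lfloor N^{1/3}\rfloor.$$
**The notation $a=O(b)$ means $|a|\le d^Cb$**, with $C$ absolute and independent of $C_0$. We choose $C_0$ last, so that $N$ exceeds any prescribed power of $d$. In particular we may assume that every $O(1/N)$ below is at most $\eta/2$, that $\theta d\ge40$, and that $d(K+2)\eta\le\theta$.

Fix a smooth even probability density $\varrho$ on $\mathbb R$, with support $[-1,1]$ and nonincreasing on $[0,1]$. Its Stein factor $w(u)=\varrho(u)^{-1}\int_u^1s\varrho(s)ds$ lies in $[0,1/2]$, and $w\varrho$ is smooth. Put
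$$\varrho_\ell(x)=\prod_j\ell^{-1}\varrho(x_j/\ell),\qquad\Sigma(z)=\frac1d\sum_j\cos z_j.$$

In the next definition, $t$ is the amplitude of the deformation about to be applied.

**Definition III.1.** Let $X$ be centred, with a smooth positive density $f$ and a smooth symmetric Stein matrix $\tau=Id+M$. Let $t$ be a smooth function supported in $B_R$, with $|t|\le\theta$. The triple $(X,\tau,t)$ is *$(L,R,\kappa)$-admissible* if:

- (A1) $|M_{ij}|\le3\theta\delta_{ij}+\kappa$ everywhere;
- (A2) $|M_{ij}|\le\theta\delta_{ij}+\eta$ wherever $t\ne0$;
- (A3) on $B_{R+3}$ we have $|\partial_k\tau_{ij}|\le L$, and $|\partial^\alpha\log f|,\,|\partial^\alpha t|\le L^{|\alpha|}$ for $1\le|\alpha|\le3$.

**Proposition III.2.** *There is an absolute $C_1\ge2$ with the following property. Let $(X,\tau,t)$ be $(L,R,\kappa)$-admissible, with $4\le R\le N\le L$ and $2\eta\le\kappa\le1/2$. Put $\omega=NL$, $\ell=d^{-C_1}/\omega$, and*
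$$\mathcal E=\{y\in B_{R-1}:|\Sigma(\omega y)+t(y)/2|\ge\theta/4\},\qquad\mathcal E^*=\mathcal E+[-\ell,\ell]^d.$$
*Then there is a random vector $X'$ with $|X'-X|\le1/N$, having a Stein matrix $\tau'=Id+M'$, such that:*

*(i) $(X',\tau',\pm\theta\mathbf 1_{\mathcal F}*\varrho_\ell)$ is $(N^2L,R-2,\kappa+\eta)$-admissible for every Borel set $\mathcal F\subset\mathcal E\cap B_{R-5/2}$;*

*(ii) for every axis-parallel cube $Q$ of side $1/(dL)$ meeting $B_{R-1}$,*
$$P(X'\in Q)\le15|Q|\min_Qf,\qquad P(X'\in Q\cap\mathcal E^*)\le15q|Q|\min_Qf;$$

*(iii) $E|M'_{jj}(X')|\le E|M_{jj}(X)|+3E|t(X)|+\eta$ for every $j$.*

*Proof.* We write $z=\omega x$. Periodic means $2\pi$-periodic in each variable.

*Step 1: deformation.* Put $b_j=\omega^{-2}t\cos z_j$ and
$$v_j=-\frac{\partial_j(fb_j)}f=\frac{t\sin z_j}\omega-\frac{(\partial_jt+t\,\partial_j\log f)\cos z_j}{\omega^2}.$$
By (A3),
$$\omega v_j=t\sin z_j+O(1/N),\qquad\partial_kv_j=\delta_{jk}\,t\cos z_j+O(1/N),\qquad D^2v=O(\omega).\tag{4}$$
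Hence $T(x)=x+v(x)$ satisfies $\|DT-Id\|\le2\theta$. It is a diffeomorphism, equal to the identity outside $B_R$.

The vector $Y=T(X)$ is centred, and its density $g$ satisfies $g\circ T=f/\det DT$. Thus $\nabla\log g=O(\omega)$ on $B_{R+3}$. We fix $C_1$ so that
$$g\text{ varies by a factor at most }2\text{ on }y+[-\ell,\ell]^d,\quad\text{for every }y\in B_{R+2}.\tag{5}$$

*Step 2: resetting.* For $1\le i,j\le d$, possibly equal, let $G_{ij}$ be the set of $z$ such that
$$\Big|\sum_{m\notin\{i,j\}}\cos z_m\Big|\le\frac{\theta d}{20}\quad\text{and}\quad\Big|\sum_{m\notin\{i,j\}}\cos2z_m\Big|\le\frac{\theta d}{20}.$$
By Hoeffding's inequality, $G_{ij}$ fills a fraction at least $1-q$ of a period cell. Let $\chi_{ij}$ be its indicator, normalised to have mean one. This function is even, is independent of $z_i$ and $z_j$, and lies in $[0,1+2q]$.

Take a smooth $0\le\zeta\le1$, equal to one on $B_R$ and supported in $B_{R+1}$, with $|\nabla\zeta|\le2$. Put $\lambda_{ij}=1+\zeta(\chi_{ij}(z)-1)\in[0,1+2q]$, and
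$$\hat\tau_{jj}=1+\lambda_{jj}M_{jj},\qquad\hat\tau_{ij}=\lambda_{ij}M_{ij}(1+t\cos z_i)\quad(i\ne j).$$
We show that $\hat\tau$ is within $O(1/N)$ of a Stein matrix for $X$.

Call a product $a(x)h(\omega x)$ an *oscillating term* if $h=O(1)$ is periodic with mean zero, and $a$ is smooth and supported in $B_{R+1}$, with $a=O(f)$ and $\nabla a=O(Lf)$. Since $\zeta=1$ on the support of $t$,
$$f(\hat\tau_{ij}-\tau_{ij})=f\zeta M_{ij}(\chi_{ij}-1)+\mathbf 1_{i\ne j}\,ftM_{ij}\chi_{ij}\cos z_i.\tag{6}$$
Both summands are oscillating terms in which $h$ does not depend on $z_j$.

Decompose such an $h$ into its martingale differences with respect to the independent uniform variables $z_1,\dots,z_d$. Let $H_m$ be the primitive in $z_m$ of the $m$-th difference, chosen with mean zero in $z_m$. Then $h=\sum_{m\ne j}\partial_mH_m$, where each $H_m=O(1)$ is periodic, has mean zero, and is independent of $z_j$. The vector field
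$$\frac1\omega\sum_{m\ne j}(e_j\partial_m-e_m\partial_j)\big[a(x)H_m(\omega x)\big]\tag{7}$$
is divergence free in the sense of distributions, and equals $a(x)h(\omega x)e_j+O(f/N)$.

Summing these fields in each row gives a matrix $V=f(\hat\tau-\tau)+O(f/N)$, supported in $B_{R+1}$, with divergence free rows. Set
$$\tau^{(1)}=\tau+V/f+\mathrm{diag}(b_j)=\hat\tau+O(1/N).$$
By (3) and the definition of $v$,
$$\sum_k\partial_k\big(f\tau^{(1)}_{ik}\big)=-fT_i.\tag{8}$$
Testing (8) against $\varphi\circ T$ gives $E[Y\varphi(Y)]=E[\tau^{(2)}(X)\nabla\varphi(Y)]$, where $\tau^{(2)}_{ij}=\sum_k\tau^{(1)}_{ik}\partial_kT_j$. By (4), $\tau^{(2)}=\sigma+O(1/N)$, where $\sigma$ is the symmetric matrix
$$\sigma_{jj}=(1+\lambda_{jj}M_{jj})(1+t\cos z_j),\qquad\sigma_{ij}=\lambda_{ij}M_{ij}(1+t\cos z_i)(1+t\cos z_j)\quad(i\ne j).\tag{9}$$
So the antisymmetric part $A$ of $\tau^{(2)}$ is $O(1/N)$. It vanishes outside $B_{R+1}$.

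*Step 3: a small potential for $A$.* We claim that
$$fA_{ij}=\mathrm{div}\,\Phi_{ij},\qquad\Phi_{ij}=-\Phi_{ji}=O\big(f/(N\omega)\big),\qquad\mathrm{supp}\,\Phi_{ij}\subset B_{R+3/2}.\tag{10}$$
For $i\ne j$ we have $fx_iv_j=-\partial_j(x_ifb_j)$. With (8), this gives
$$f\tau^{(2)}_{ij}=f(\tau_{ij}+v_iv_j)+V_{ij}+\sum_k\partial_k\big(f\tau^{(1)}_{ik}v_j\big)-\partial_j(x_ifb_j).$$
The first term is symmetric. Each of the other three has the form $\omega^{-1}\mathrm{div}\,\Psi$, where every component of $\Psi$ is a sum of $O(1)$ oscillating terms and a remainder $O(f/N)$ supported in $B_{R+1}$. Indeed:

- For $V_{ij}$ this is (7).
- We have $\omega f\tau^{(1)}_{ik}v_j=ft\hat\tau_{ik}\sin z_j+O(f/N)$. The periodic factors in (6) are even, so their products with $\sin z_j$ have mean zero.
- We have $\omega x_ifb_j=O(f/N)$, because $R\le L$.

Hence $F=fA_{ij}$ is also of the form $\omega^{-1}\mathrm{div}\,\Psi$. With $U$ uniform on $[0,2\pi/\omega]^d$, we split $F(x)$ into $E[F(x-U)]$ and the difference, to get
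$$F(x)=\mathrm{div}\Big(\frac1\omega E[\Psi(x-U)]+E\Big[U\int_0^1F(x-sU)\,ds\Big]\Big).$$
In $B_{R+3}$, $f$ varies by a factor at most $2$ over distances $O(1/\omega)$. An oscillating term has average
$$E\big[(a(x-U)-a(x))\,h(\omega x-\omega U)\big]=O(f/N).$$
Since also $F=O(f/N)$, claim (10) follows.

*Step 4: smoothing and symmetrisation.* Let $X'=Y+\ell\xi$, where $\xi$ is independent of $X$ and has density $\varrho_1$. Then $X'-X=O(1/\omega)$, so $|X'-X|\le1/N$. The density of $X'$ is $f'=g*\varrho_\ell$, and $X'$ has the Stein matrix
$$E\big[\tau^{(2)}(X)+\ell^2\mathrm{diag}(w(\xi_j))\mid X'=y\big].\tag{11}$$
Here the conditional density of $X$ is $\varrho_\ell(y-T(x))f(x)/f'(y)$.

By (10), the antisymmetric part of (11) is $(f')^{-1}\sum_k\partial_k\Theta_{ijk}$, where
$$\Theta_{ijk}(y)=\int(DT\,\Phi_{ij})_k(x)\,\varrho_\ell(y-T(x))\,dx=-\Theta_{jik}(y).$$
The symmetric matrix $S_{ij}=\sum_k\partial_k(\Theta_{ikj}+\Theta_{jki})$ satisfies $\sum_j\partial_jS_{ij}=\sum_{j,k}\partial_j\partial_k\Theta_{ijk}$. Replacing the antisymmetric part of (11) by $S/f'$ therefore gives a smooth symmetric Stein matrix $\tau'$ for $X'$.

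By (5) and (10), $S$ is supported in $B_{R+2}$, and $S=O(f'/(N\omega\ell))=O(f'/N)$. Thus, for every $y$,
$$\tau'(y)=E[\sigma(X)\mid X'=y]+O(1/N).\tag{12}$$
Derivatives of $f'$ and $f'\tau'$ fall on smooth kernels of scale $\ell$. By (5), on $B_{R+1}$ we have $\partial^\alpha f'=O(\omega^{|\alpha|}f')$ for $|\alpha|\le3$, and $\nabla(f'\tau')=O(\omega f')$. Likewise $\partial^\alpha(\mathbf 1_{\mathcal F}*\varrho_\ell)=O(\omega^{|\alpha|})$. This proves (A3) with $N\omega=N^2L$ in place of $L$.

*Step 5: the set $\mathcal E^*$ is rare, and has been reset.* We claim that
$$T(x)\in\mathcal E+[-2\ell,2\ell]^d\quad\Longrightarrow\quad x\in B_R\ \text{ and }\ \omega x\notin\bigcup_{i,j}G_{ij}.\tag{13}$$
Take $y\in\mathcal E$ with $|T(x)-y|_\infty\le2\ell$. Then $x-y=O(1/\omega)$, so $x\in B_R$ and $t(x)=t(y)+O(1/N)$. By (4), $|\omega y_j-z_j-t(x)\sin z_j|\le\theta/50$. Taylor's formula gives
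$$\Big|\cos(u+t\sin u)+\frac t2-\cos u-\frac t2\cos2u\Big|\le\frac{t^2}2.$$
Consequently
$$\Big|\Sigma(\omega y)+\frac{t(y)}2\Big|\le|\Sigma(z)|+\frac\theta2|\Sigma(2z)|+\frac{\theta^2}2+\frac\theta{25}.$$
If $z$ belonged to some $G_{ij}$, then $|\Sigma(z)|$ and $|\Sigma(2z)|$ would be at most $\theta/20+2/d\le\theta/10$. The right-hand side would be less than $\theta/4$, contrary to $y\in\mathcal E$. This proves (13).

*Step 6: conclusion.* Where $t=0$, (9) and (A1) give $|\sigma_{ij}-\delta_{ij}|\le3\theta\delta_{ij}+\kappa+2q$. Where $t\ne0$, (9) and (A2) give $|\sigma_{ij}-\delta_{ij}|\le3\theta\delta_{ij}+2\eta$, since $(1+2q)(1+\theta)^2\le2$. By (12), $\tau'$ satisfies (A1) with $\kappa+\eta$.

At the points $x$ in (13), every $\lambda_{ij}$ vanishes, so $\sigma=Id+t\,\mathrm{diag}(\cos z_j)$. Hence $|M'_{ij}|\le\theta\delta_{ij}+\eta$ on $\mathcal E^*$. Since $\mathbf 1_{\mathcal F}*\varrho_\ell$ vanishes outside $\mathcal E^*\cap B_{R-2}$, this proves (i).

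Assertion (iii) follows from (12) and the bound $|\sigma_{jj}-1|\le|M_{jj}|+3|t|+2q$.

For (ii), note that $X'\in Q$ forces $X$ into a concentric cube $\tilde Q$, whose side is a multiple of $2\pi/\omega$ and exceeds that of $Q$ by $O(1/\omega)$. We have $|\tilde Q|\le2|Q|$, and $\log f$ oscillates by at most $2$ on $\tilde Q$. If moreover $X'\in\mathcal E^*$, then (13) confines $X$ to a subset of $\tilde Q$ of volume at most $q|\tilde Q|$. Since $2e^2<15$, both bounds follow. ∎

## IV. A lower bound on the Poincaré constant

**Theorem IV.1.** *There are absolute constants $c,C_0>0$ such that the following holds for $d\ge2$, $0<\varepsilon\le1/2$ and $\varepsilon^2d\ge C_0\log d$. There is a centred isotropic random vector $X$ in $\mathbb R^d$, with a smooth positive density and a smooth symmetric Stein matrix $\tau$, such that*
$$\sup_x\|\tau(x)-Id\|\le\varepsilon,\qquad E\|\tau(X)-Id\|_{HS}^2\le e^{-c\varepsilon^2d},\qquad C_P(X)\ge\exp\big(e^{c\varepsilon^2d}\big).$$

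*Proof.* Put $L_k=N^{2k+1}$, $R_k=3K-2k$ and $\kappa_k=(k+2)\eta$. For $0\le k\le K$ we construct two $(L_k,R_k,\kappa_k)$-admissible triples $(X_k^\pm,\tau_k^\pm,t_k^\pm)$ with
$$t_k^+-t_k^-=\theta\quad\text{on }B_{R_k-1}.\tag{14}$$
Start from $X_0^\pm=Z$ standard Gaussian, $\tau_0^\pm=Id$, $t_0^-=0$ and $t_0^+=\theta\mathbf 1_{B_{3K-1/2}}*\varrho_{1/(2d)}$.

At stage $k$, apply Proposition III.2 to both triples. By (14), the two numbers $\Sigma(\omega y)+t_k^\pm(y)/2$ differ by $\theta/2$, so one of them has modulus at least $\theta/4$. Therefore *the two rare sets cover the ball*:
$$\mathcal E^+\cup\mathcal E^-=B_{R_k-1}.\tag{15}$$
Partition $B_{R_k-5/2}$ into Borel sets $\mathcal F^\pm\subset\mathcal E^\pm$, and put $t_{k+1}^\pm=\pm\theta\mathbf 1_{\mathcal F^\pm}*\varrho_\ell$. The new triples are admissible by (i), and they satisfy (14).

*Overlap.* Let $f_k^\pm$ be the densities, and $\mathcal A_k=\int(f_k^+f_k^-)^{1/2}$. Since $|X_k^\pm-Z|\le1$,
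$$P(|X_k^\pm|\ge K-1)\le2^{d/2}e^{-(K-2)^2/4}\le N^{-6K}.\tag{16}$$
Tile $\mathbb R^d$ with cubes $Q$ of side $1/(dL_k)$. By (ii) and the Cauchy–Schwarz inequality,
$$\int_{Q\cap\mathcal E^\pm}(f_{k+1}^+f_{k+1}^-)^{1/2}\le15\sqrt q\int_Q(f_k^+f_k^-)^{1/2}.$$
With (15) and (16), this gives $\mathcal A_{k+1}\le30\sqrt q\,\mathcal A_k+N^{-6K}$. Since $30\sqrt q\le N^{-6}$,
$$\mathcal A_K\le3N^{-6K}.\tag{17}$$

*Test function.* Write $f^\pm=f_K^\pm$. Let $\tilde X$ have density $f=pf^++(1-p)f^-$, with $p=1/N$. Put $h=f^+/(f^++f^-)$ and $\varphi=\zeta h$. Here $0\le\zeta\le1$ is smooth, equal to one on $B_{K-1}$ and supported in $B_K$, with $|\nabla\zeta|\le2$. We have
$$\int hf^-=\int(1-h)f^+=\int h(1-h)(f^++f^-)\le\mathcal A_K/2.$$
By (16) and (17), the means of $\varphi$ under $f^+$ and $f^-$ differ by at least $1-4N^{-6K}$. Thus
$$\mathrm{Var}\,\varphi(\tilde X)\ge p(1-p)(1-4N^{-6K})^2\ge1/(2N).$$
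On $B_K$, (A3) gives $|\nabla h|\le2\sqrt d\,L_K\,h(1-h)$. Hence
$$E|\nabla\varphi(\tilde X)|^2\le2dL_K^2\mathcal A_K+8N^{-6K}\le7dN^{2-2K}.$$
We conclude that $C_P(\tilde X)\ge N^{2K-3}/(14d)\ge2e^K$.

*Stein matrix.* By (A1), the Stein matrix $\tilde\tau$ of the mixture satisfies $\|\tilde\tau-Id\|\le3\theta+d\kappa_K\le4\theta$.

Summing (ii) over cubes gives $E|t_k^-(X_k^-)|\le15q\theta$ for $k\ge1$, while $t_0^-=0$. By (iii) and (A1), every entry of $\tau_K^-(X_K^-)-Id$ therefore has mean modulus at most $2K\eta$. All entries of $\tau_K^\pm-Id$ are bounded by one. By convexity,
$$E\|\tilde\tau(\tilde X)-Id\|_{HS}^2\le d^2(2K\eta+p)\le\tfrac12N^{-1/7}.$$

Finally, the covariance $\Gamma=E\tilde\tau(\tilde X)$ is within $4\theta\le1/5$ of the identity. The isotropic vector $X=\Gamma^{-1/2}\tilde X$ has the Stein matrix $Id+\Gamma^{-1/2}(\tilde\tau(\tilde X)-\Gamma)\Gamma^{-1/2}$. Its deviation from $Id$ has operator norm at most $8\theta/(1-4\theta)\le\varepsilon$, and mean square Hilbert–Schmidt norm at most $N^{-1/7}$. Also $C_P(X)\ge C_P(\tilde X)/2\ge e^K$. Since $K\ge N^{1/7}$, the theorem holds with $c=1/(7\cdot10^6)$. ∎

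**Remark IV.2.** Suppose a matrix field $H$ satisfies the weighted inequality $\mathrm{Var}\,\varphi(X)\le E[\nabla\varphi^TH\nabla\varphi]$ studied in [4], [5], [6]. For the vector above, $\sup\|H\|$ must be at least $\exp(e^{c\varepsilon^2d})$, although $X$ has a positive definite Stein matrix of norm at most $1+\varepsilon$.

## V. Connection with an inequality of Krylov and Safonov

For $n\ge2$, consider $C^2$ solutions in a neighbourhood of $B_8\subset\mathbb R^n$ of
$$\mathrm{tr}(a(x)D^2u)=0,\qquad a=a^T,\quad\|a-Id\|\le\varepsilon.\tag{18}$$
Let $\gamma(n,\varepsilon)$ be the infimum of $\min_{B_1}u+\min_{B_1}(1-u)$ over all such $a$ and all solutions with $0\le u\le1$ on $B_8$. The Krylov–Safonov theorem implies that $\gamma>0$. We need its dependence on $n$ and $\varepsilon$, and begin with Hopf's barrier.

**Lemma V.1.** *Let $u\ge0$ solve $\mathrm{tr}(aD^2u)=b\cdot\nabla u$ near $y+B_{2R}$, with $a$ symmetric, $\|a-Id\|\le3/4$ and $|b|\le\beta$. Then, for $0<r\le R$,*
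$$\min_{y+B_r}u\le2e^{5(n+\beta R)R^2/r^2}\min_{y+B_R}u.$$

*Proof.* Put $\alpha=5(n+\beta R)/r^2$ and $h=e^{-\alpha|x-y|^2}$. On the annulus $r\le|x-y|\le2R$,
$$\mathrm{tr}(aD^2h)-b\cdot\nabla h\ge\alpha h(\alpha r^2-4n-4\beta R)>0.$$
The maximum principle gives $u\ge(h-e^{-4\alpha R^2})\min_{y+B_r}u$ there, and the claim follows. ∎

The next proof is Mooney's [7], with the openings of the paraboloids and the determinant estimate adapted to small $\varepsilon$.

**Lemma V.2.** *If $\varepsilon\le3/4$, then $\gamma(n,\varepsilon)\ge\exp(-n^Ce^{2\varepsilon^2n})$.*

*Proof.* Let $u\ge0$ solve (18), and let $\delta>\min_{B_1}u$. We show that $u\le\delta\exp(n^Ce^{2\varepsilon^2n})$ on more than half of $B_1$. The lemma follows by applying this to $u$ and $1-u$, and adding the two bounds at a common point.

Put $r=1/(10n)$ and divide $u$ by $\delta e^{Cn^3}$. By Lemma V.1 with $R=3$, every ball $y+B_r$ with $|y|\le2$ now contains a point where $u\le1$. The convex hull of these points contains $B_{7/4}$.

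For $M\ge1$, let $\Gamma_M$ be the convex envelope of $u+M|x|^2/2$ on $B_3$. Let $A_M$ be the set of interior points where the two functions agree. These sets increase with $M$. On $B_{7/4}$ we have $0\le\Gamma_M\le6M$, so the subgradients of $\Gamma_M$ on $B_1$ have length at most $8M$. Put $M'=(1+12n^2)M$ and $E_M=(A_{M'}\setminus A_M)\cap B_{1+1/n}$.

Take $x_0\in B_1\setminus A_M$ and $p\in\partial\Gamma_M(x_0)$. Let $x_1$ minimise over $B_3$ the function
$$F(x)=u(x)+\tfrac M2|x|^2-\Gamma_M(x_0)-p\cdot(x-x_0)+6n^2M|x-x_0|^2.$$
Comparison with a point of $x_0+B_r$ where $u\le1$ gives
$$6n^2M|x_1-x_0|^2\le F(x_1)\le3M+6n^2Mr^2.$$
Thus $|x_1-x_0|\le1/n$. Also $x_1\in A_{M'}$, since $F-u-M'|x|^2/2$ is affine.

Suppose that $x_1\in A_M$. Replacing $u+M|x|^2/2$ by $\Gamma_M$ in $F$ gives a convex minorant which touches $F$ at $x_1$. Since $\nabla F(x_1)=0$, this minorant is minimal at $x_1$. Its only minimiser is $x_0\notin A_M$, a contradiction. So $x_1\in E_M$.

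The image of $E_M$ under $x\mapsto\nabla u(x)+M'x$ therefore contains all the points $p+(M'-M)x_0$. By monotonicity of $\partial\Gamma_M$, $x_0$ is a $(M'-M)^{-1}$-Lipschitz function of that point. So the image has measure at least $(M'-M)^n|B_1\setminus A_M|$.

On $E_M$ we have $D^2u+M'Id\ge0$. By (18) and the arithmetic–geometric mean inequality,
$$\det(D^2u+M'Id)\le\frac{(M'\,\mathrm{tr}\,a/n)^n}{\det a}\le(M')^ne^{2\varepsilon^2n},$$
where we used $s-1-\log s\le2(s-1)^2$ for $s\ge1/4$. The area formula yields
$$|E_M|\ge\tfrac12e^{-2\varepsilon^2n}|B_1\setminus A_M|.$$
Take $M_k=(1+12n^2)^k$ and $m=\lceil12e^{2\varepsilon^2n}\rceil$. The sets $E_{M_k}$, $0\le k<m$, are disjoint and have total measure at most $e|B_1|$. Hence $|B_1\setminus A_{M_m}|<|B_1|/2$. Since $u\le6M_m$ on $B_1\cap A_{M_m}$, the proof is complete. ∎

**Lemma V.3.** *If $X$ has a Stein matrix, not necessarily symmetric, with $\|\tau-Id\|\le\varepsilon\le1/2$, then*
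$$C_P(X)\le e^{d^C}\,\gamma\big(d+1,\varepsilon+\tfrac1{2d}\big)^{-2}.$$

*Proof.* Write $\gamma$ for the constant on the right. Replacing $X$ by $\sqrt sX+\sqrt{1-s}Z$ and letting $s\to1$, we may assume that $\tau$ is smooth and that $X$ has a smooth positive density. Put $\mathcal Lu=\mathrm{tr}(\tau D^2u)-x\cdot\nabla u$. For compactly supported $g$, (3) gives
$$E[\nabla u^T\tau\nabla g]=-E[g\,\mathcal Lu].$$

We first derive two estimates. Taking $u=|x|^2/2$, and $g^2$ in place of $g$, gives $E[|X|^2g^2]\le4dE[g^2]+16E|\nabla g|^2$. With $R=\sqrt{8d}$, it follows that
$$E[g^2]\le2E[g^2\mathbf 1_{B_R}]+2E|\nabla g|^2.\tag{19}$$
This extends to bounded Lipschitz $g$ by a cutoff.

Next let $g\in H_0^1(B_{3R})$ and $\alpha=6R+8$, so that $\alpha\tau_{11}-x_1\ge4$ on $B_{3R}$. Applying (3) to $g^2e^{\alpha x_1}$ gives $E[g^2e^{\alpha X_1}]\le E[|g||\nabla g|e^{\alpha X_1}]$. Hence
$$E[g^2]\le e^{Cd}E|\nabla g|^2.\tag{20}$$

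Now let $0\le g\le1$ be Lipschitz. Let $u\in g+H_0^1(B_{3R})$ satisfy $E[\nabla u^T\tau\nabla\psi]=0$ for all $\psi\in H_0^1(B_{3R})$. By the Lax–Milgram lemma, the maximum principle and interior regularity [11, Chapter 8], $u$ exists, lies in $[0,1]$, and is a smooth solution of $\mathcal Lu=0$ in the interior. The choice $\psi=u-g$ gives $E|\nabla(u-g)|^2\le9E|\nabla g|^2$. By (20),
$$E(u-g)^2\le e^{Cd}E|\nabla g|^2.\tag{21}$$

To remove the drift, put $U(x,s)=u(x\cos s)$. Direct differentiation gives
$$\cos^{-2}s\;\mathrm{tr}\big[(\tau(x\cos s)-\sin^2s\;xx^T)D_x^2U\big]+\partial_s^2U=0.$$
Only the symmetric part of $\tau$ contributes. Near $B_{8r}\subset\mathbb R^{d+1}$, with $r=1/(100d)$, this is an equation of the form (18) with parameter $\varepsilon+1/(2d)$. By scaling, $\min_{B_r}u+\min_{B_r}(1-u)\ge\gamma$.

By Lemma V.1, one of $u$ and $1-u$ is therefore at least $\gamma e^{-d^C}$ throughout $B_R$. With (21), this gives
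$$\min\big\{P(X\in B_R,\,g=0),\,P(X\in B_R,\,g=1)\big\}\le\Lambda\,E|\nabla g|^2,\qquad\Lambda=e^{d^C}\gamma^{-2}.\tag{22}$$

We finish by Maz'ya's truncation [12]. Let $\varphi\in C_c^\infty$, and let $m$ be a median of $\varphi(X)$ given $X\in B_R$. Let $h$ be either the positive or the negative part of $\varphi-m$. Apply (22) to $g=\min\{1,(2^{-k}h-1)_+\}$, for $k\in\mathbb Z$. By the choice of $m$,
$$4^kP(X\in B_R,\,h\ge2^{k+1})\le\Lambda\,E\big[|\nabla h|^2\mathbf 1_{\{2^k<h<2^{k+1}\}}\big].$$
Summing over $k$ and over both parts gives $E[(\varphi-m)^2\mathbf 1_{B_R}]\le16\Lambda E|\nabla\varphi|^2$. By (19), $C_P(X)\le32\Lambda+2$. ∎

Lemmas V.2 and V.3, together with Theorem IV.1, give the following.

**Theorem V.4.** *For $d\ge2$ and $0<\varepsilon\le1/2$, we have $\mathcal P(d,\varepsilon)\le\exp(d^Ce^{2\varepsilon^2d})$. If moreover $\varepsilon^2d\ge C_0\log d$, with $C_0$ large enough, then (2) holds.*

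Lemma V.3 can also be read in the opposite direction.

**Corollary V.5.** *Let $\mathcal H(n,\varepsilon)$ be the least constant such that $\max_{B_1}u\le\mathcal H\min_{B_1}u$ for all nonnegative solutions of equations (18). If $n\ge3$, $0<\varepsilon\le1/2$ and $\varepsilon^2n\ge C\log n$, then*
$$\mathcal H(n,\varepsilon)\ge\gamma(n,\varepsilon)^{-1}\ge\exp\big(e^{c\varepsilon^2n}\big).$$

*Proof.* For the first inequality, apply Harnack's inequality to $u$ and $1-u$. For the second, apply Theorem IV.1 and Lemma V.3 with $d=n-1$ and with $\varepsilon/2$ in place of $\varepsilon$. This gives $\gamma(n,\varepsilon)^{-2}\ge\exp(e^{c\varepsilon^2d/4}-d^C)$, and the hypothesis absorbs the term $d^C$. ∎

Corollary V.5 concerns high dimension, with an ellipticity ratio which may tend to one. For fixed dimension and large ratio, see the estimates of [7] and, for divergence form equations, the sharp examples of Guerra [13].

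**Remark V.6.** We have not determined the best constants in (2), nor the order of $\mathcal P(d,\varepsilon)$ when $\varepsilon^2d<C_0\log d$.
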